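# When Do Non-Acyclic GFlowNets Diverge? The Scaling Hypothesis under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Generative Flow Network (GFlowNet) in an environment with cycles can make its trajectories arbitrarily long. Morozov et al. (2025) conjectured that the scale of the loss decides whether this happens: losses on log-flows can diverge, and losses on flows do not. We find the exact threshold for on-policy detailed balance training of parameterized models, in the regime of long trajectories. A loss has a *degree* $\gamma$, and a model has a *contact order* $k$, which is generically 1. The expected length contracts if $\gamma>2k$ and grows like $t^{1/(2k-\gamma)}$ if $\gamma<2k$. This proves the first half of the conjecture. The second half is false: no loss of finite degree is safe, and the flow-scale loss diverges on an open set of problems. We also compute the effect of state flow regularization, which generically follows a cube-root law. Finally, we prove that weight decay on the output layer makes log-scale SGD diverge almost surely, however expressive the network is.

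## 1 Introduction

GFlowNets (Bengio et al., 2021; 2023) sample objects in proportion to a reward by following a learned policy in a graph. Brunswic et al. (2024) and Morozov et al. (2025) extended them to graphs with cycles, such as Cayley graphs. The extension has since been applied to pathfinding and optimal transport (Morozov et al., 2026; Maksimov et al., 2026).

The central difficulty in this setting is that the cost of a sample can grow without bound during training. Two explanations have been proposed. One is that adding flow around a cycle lowers the usual losses (Brunswic et al., 2024). The other is the *scaling hypothesis* of Morozov et al. (2025), which attributes the growth to measuring errors on a logarithmic scale. Both concern the loss alone. But a parameterized model can rarely add flow around a cycle and leave everything else unchanged, and it can rarely represent an exact solution.

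We show that the outcome depends on the loss and the model together. Our contributions are as follows.

1. We prove a sharp threshold for divergence, with exact rates and constants. The logarithm of the trajectory length is asymptotically proportional to the area under the training curve. The sampler becomes exact as its length diverges (Theorem 3.4).
2. We show that every loss of finite degree diverges on some linear model, including losses that are stable in the sense of Brunswic et al. (2024). For flow-scale detailed balance, divergence survives perturbations of the model and the reward (Theorem 3.5).
3. We compute the length and the sampling bias caused by state flow regularization. We also give a variant that controls the length and keeps every exact GFlowNet as an equilibrium (Theorem 3.6).
4. For arbitrary networks with bounded features and weight decay on the output layer, we prove almost sure divergence of constant-step SGD. The constants do not depend on the size of the graph (Theorem 3.7).

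All four results assume that training starts with long trajectories and small network outputs. Section 4 describes their scope.

## 2 Background

### 2.1 Non-Acyclic GFlowNets

An environment is a finite directed graph with a source $s_0$, a sink $s_f$ and a set $V$ of interior states. A forward policy $P_F$ generates a trajectory $s_0\to s_1\to\dots\to s_{n_\tau}\to s_f$. Its last interior state should have law $\pi=R/\mathcal Z$, where $R>0$ is the reward. We write $L=\mathbb E[n_\tau]$.

Given a state flow $F$ and a backward policy $P_B$, define for each edge $e=(s\to s')$
$$a_e=F(s)P_F(s'\mid s),\qquad b_e=F(s')P_B(s\mid s'),\qquad \delta_e=\log(a_e/b_e),$$
with $b_e=R(s)$ when $s'=s_f$. If $\delta=0$ on all edges, the sampler is exact (Morozov et al., 2025, Propositions 3.9 and 3.10).

### 2.2 Loss Stability and the Scaling Hypothesis

Morozov et al. (2025) compare four versions of the detailed balance (DB) loss and its stable variant (SDB). Here $c_1,c_2>0$, and the last column is explained in Definition 3.1.

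| Loss | $\ell_e$ | Degree |
|---|---|---|
| DB, log scale | $\delta_e^2$ | 0 |
| SDB, log scale | $\log(1+c_1\delta_e^2)\,(1+c_2F(s))$ | 1 |
| DB, flow scale | $(a_e-b_e)^2$ | 2 |
| SDB, flow scale | $\log(1+c_1(a_e-b_e)^2)\,(1+c_2F(s))$ | 3 (quadratic part) |

The last two are *stable* in the sense of Brunswic et al. (2024): adding a circulation never lowers them. The scaling hypothesis predicts that the first two can produce unbounded $L$ and that the last two cannot. As a remedy, Morozov et al. (2025) add the penalty $\lambda F(s)$. Morozov et al. (2026, Section 3.3.2) list the size of the resulting bias as an open problem.

The closest theoretical work is Brunswic (2026). It proves global convergence of a tabular balance loss when the backward policy is frozen. It also shows that circulations can send ratio-based flow matching losses to zero, as Brunswic et al. (2024) had observed in an example. Yu (2025) studies optimization rates for balance losses, and Hu et al. (2026) relate these losses to sampling error. We know of no earlier analysis of trajectory length under function approximation.

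Our proofs use the classical separation of fast and slow variables (Fenichel, 1979). They also use an approximate version of the balance laws that rescaling symmetries impose on gradient descent (Du et al., 2018; Kunin et al., 2021). The linearization of a model at large output scale is familiar from lazy training (Chizat et al., 2019).

## 3 Theory of Training with Function Approximation

### 3.1 Environment and Model

Let $N=|V|$. Every interior state has an edge from $s_0$ and an edge to $s_f$, and the first state is drawn uniformly. We call edges inside $V$ *moves* and denote their set by $E$. We assume that $(V,E)$ is strongly connected and that every state has $d$ incoming and $d$ outgoing moves. This covers Cayley graphs, and also hypergrids if blocked moves count as loops. Let $P$ be the simple random walk on $(V,E)$. We choose units so that $R$ has mean 1 on $V$.

The model has three heads $x=(f,u,v)$: a log-flow, forward logits and backward logits. It also has a flow bias $\beta$ and a normalizing constant $\mathcal Z_\theta=Ne^z$. Put
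$$F(s)=e^{\beta+f(s)},\qquad P_F(s_f\mid s)=\frac{R(s)}{F(s)},\qquad P_B(s_0\mid s)=\frac{e^z}{F(s)} .$$
The second formula is the identity used by Deleu et al. (2022), and the third is its mirror image. They make detailed balance exact at the source and the sink. We only work where both probabilities are below 1.

The remaining forward probability is divided according to the softmax $p$ of $u$ over outgoing moves. The remaining backward probability is divided according to the softmax $q$ of $v$ over incoming moves. With $\epsilon=e^{-\beta}$, the residual of a move is
$$\delta_e=\log\frac{(e^{f(s)}-\epsilon R(s))\,p_e}{(e^{f(s')}-\epsilon e^z)\,q_e}. \tag{1}$$

At $x=0$, the sampler is a random walk that stops with probability $\epsilon R(s)$. As $\epsilon\to0$ it approaches rejection sampling. Its length is about $1/\epsilon$ and its residuals tend to zero. The question is whether this limit attracts training.

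The heads depend on weights $W\in\mathbb R^n$, and $\theta=(W,z,\beta)$. Let $w_e(\theta)$ be the expected number of traversals of $e$ under $P_F$, normalized to sum to 1 over $E$. On-policy training is
$$\dot\theta=-\sum_{e\in E}w_e(\theta)\,\nabla_\theta\big(\ell_e+\lambda F(s)\big). \tag{2}$$
As in practice, the weights $w_e$ are not differentiated. Summing the loss over a trajectory, instead of averaging it, only changes the clock. We write $\mathcal L=\sum_e w_e\ell_e$ for the training loss and $\pi_\theta$ for the law of the sample.

### 3.2 Degree and Contact Order

**Definition 3.1.** A loss has *degree* $\gamma\in\mathbb R$ if
$$\ell_e=F(s)^\gamma\,\delta_e^2\;\psi\big(P_F(s'\mid s),\,\delta_e,\,1/F(s)\big),$$
where $\psi$ is smooth near $(1/d,0,0)$ and $\psi_0=\psi(1/d,0,0)>0$.

The identity $a_e-b_e=F(s)P_F(s'\mid s)(1-e^{-\delta_e})$ gives the degrees in the table. The quadratic part of flow-scale SDB is $c_1(a_e-b_e)^2(1+c_2F(s))$.

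For functions on $E$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability measure. Regard $R$ as the function $(s\to s')\mapsto R(s)$. Expanding (1) gives
$$\delta=Ax+\epsilon(e^z\mathbf 1-R)+O(|x|^2+\epsilon^2), \tag{3}$$
$$(Ax)_e=f(s)-f(s')+u_e-\bar u(s)-v_e+\bar v(s').$$
Here $\bar u(s)$ averages over moves leaving $s$, and $\bar v(s')$ over moves entering $s'$. Regularity of the graph gives $\langle Ax,\mathbf 1\rangle=0$.

**Assumption 3.2.** The map $W\mapsto x(W)$ is analytic near 0, it satisfies $x(0)=0$, and $J=A\,x'(0)$ is injective.

Let $T$ be the span of $\mathbf 1$ and the range of $J$, and let $\Pi$ be the orthogonal projection onto $T$.

**Proposition 3.3.** *Under Assumption 3.2 there is an analytic curve $(W^*(\epsilon),z^*(\epsilon))$, vanishing at $\epsilon=0$, along which $\Pi\delta=0$. If $\delta\equiv0$ along this curve, put $k=\infty$. Otherwise, along the curve,*
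$$\delta=\epsilon^kg+O(\epsilon^{k+1})\qquad\text{with } k\ge1,\quad g\ne0,\quad g\perp T .$$
*Moreover:*

1. *If $\delta=O(\epsilon^j)$ along some analytic curve $(W(\epsilon),z(\epsilon))$ vanishing at 0, then $k\ge j$.*
2. *We have $k=1$ if and only if $R\notin T$, and then $g=\Pi R-R$.*
3. *If $R$ is nonconstant and $n\le N-2$, then almost every linear model $x=\Phi W$ satisfies Assumption 3.2 and has $k=1$.*

The proof is in Appendix A.2. We call $k$ the *contact order*. It is the best rate at which the model can reduce its residual by lengthening trajectories. It is finite whenever the model contains no exact GFlowNet.

One more constant describes the sampling error. Let $\bar g(s)$ be the average of $g$ over moves entering $s$, and let $G$ be the mean-zero row vector with $G-GP=\bar g$. Put
$$B=\tfrac12\,\mathbb E_\pi|G-\mathbb E_\pi G| .$$
Then $B>0$ if and only if $\bar g\neq0$.

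### 3.3 The Divergence Threshold

Call an initialization a *$\rho_0$-start* if $|W_0|,|z_0|,\epsilon_0\le\rho_0$.

**Theorem 3.4.** *Let Assumption 3.2 hold with $k<\infty$. Let the loss have degree $\gamma$, let $\lambda=0$, and put $m=2k-\gamma$. There are $\rho_0,L_*>0$ such that the following holds for every $\rho_0$-start.*

1. *If $m>0$, the solution of (2) exists for all $t\ge0$, and*
$$L_t\sim\big(m^2\psi_0\|g\|^2\,t\big)^{1/m},\qquad \mathrm{TV}(\pi_{\theta_t},\pi)=(B+o(1))\,L_t^{-k},\qquad \mathcal Z_{\theta_t}\to\mathcal Z .$$
*In addition, $\log L_t-m\int_0^t\mathcal L$ has a finite limit.*
2. *If $m<0$, then $L_t\le L_*$ at some finite time, however large $L_0$ is. Until that time $L_t\le2L_0$.*

The proof is in Appendices A.3–A.5. In the generic case $k=1$, log-scale DB gives $L_t\sim2\|g\|\sqrt t$, and log-scale SDB gives linear growth. This proves the first half of the scaling hypothesis for both log-scale losses. It also shows that the flow scale lies exactly on the threshold.

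> **When training diverges, the logarithm of the trajectory length equals $2k-\gamma$ times the area under the training curve, up to a bounded term.**

### 3.4 No Loss of Finite Degree Is Safe

Let $\phi$ be the mean-zero solution of $\phi-P\phi=R-1$. The map $R\mapsto\phi$ is an affine bijection from mean-one to mean-zero functions. So $\phi$ takes $N$ distinct values for almost every reward.

**Theorem 3.5.** *Let $\lambda=0$.*

1. *Let $j\ge2$, and suppose that $\phi$ takes at least $j+1$ values. There is a linear model with $j-1$ weights that satisfies Assumption 3.2 and has $j\le k<\infty$. Hence every loss of degree below $2j$ diverges on it. Flow-scale SDB, with its logarithm, also has $L_t\to\infty$ on this model from a nonempty open set of initializations.*
2. *Let $N\ge3$. There is a nonempty open set of pairs (linear model with one weight, reward) for which flow-scale DB satisfies $L_t\sim\chi t$ from every $\rho_0$-start. Here $\chi,\rho_0>0$ depend on the pair. On another nonempty open set, it behaves as in part 2 of Theorem 3.4.*

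The proof is in Appendix A.6. Thus the second half of the scaling hypothesis fails, and stability of a loss does not imply bounded length.

The mechanism is as follows. Longer trajectories need smaller logits to carry the same net flow, so the model moves closer to its linearization. If the linearization fits the reward better, even a flow-scale loss favors longer trajectories.

### 3.5 State Flow Regularization

**Theorem 3.6.** *Let Assumption 3.2 hold with $k<\infty$ and $m=2k-\gamma>0$. Fix a $\rho_0$-start with $\rho_0$ small enough. Consider either of two rules:*

1. *$\lambda$ is a sufficiently small positive constant. Put $\bar L=(m\psi_0\|g\|^2/\lambda)^{1/(m+1)}$.*
2. *$\lambda_t=\mathcal L_t/L^\circ$ for a sufficiently large constant $L^\circ$, and $\lambda_t$ is not differentiated. Put $\bar L=mL^\circ$.*

*Then, for all large $t$,*
$$L_t=\bar L+O(1),\qquad \mathrm{TV}(\pi_{\theta_t},\pi)=\bar L^{-k}\big(B+O(1/\bar L)\big).$$
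*The implied constants do not depend on $\lambda$ or $L^\circ$.*

The proof is in Appendix A.7. For log-scale DB with $k=1$, the first rule gives, as $\lambda\to0$,
$$L\sim\left(\frac{2\|g\|^2}{\lambda}\right)^{1/3},\qquad \mathrm{TV}=(B+o(1))\left(\frac{\lambda}{2\|g\|^2}\right)^{1/3}.$$
When $B>0$, halving the bias requires dividing $\lambda$ by eight, and it doubles the cost of a sample.

In the same case, the second rule gives $L=2L^\circ+O(1)$, with a leading term independent of the model's misfit. Its penalty vanishes at zero loss, so every exact GFlowNet remains an equilibrium.

### 3.6 Arbitrary Networks and SGD

Deep networks need not satisfy Assumption 3.2. With weight decay, we need neither that assumption nor the absence of exact solutions.

At step $i$, let the heads be $x=\Phi_iW_i$. Here $W_i$ is the output layer, and the rows of $\Phi_i$ hold the features computed by the rest of the network. We allow $\Phi_i$ and $z_i$ to depend arbitrarily on the past, so they may be trained by any method. Draw a minibatch of moves from the current on-policy distribution $w$, and update
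$$\mathcal L_i=\operatorname{mean}_{e\in\text{batch}}\delta_e^2+\alpha|W|^2,\qquad (W,\beta)\leftarrow(W,\beta)-\eta\nabla\mathcal L_i .$$

**Theorem 3.7.** *Let $\alpha>0$, and let $R$ be nonconstant with values in $[1/K,K]$. Suppose that $|z_i|\le K$ and that every row of every $\Phi_i$ has Euclidean norm at most $K$. There are $c,C>0$, depending only on $K$ and $\alpha$, with the following property. If $0<\eta\le c$ and $|W_0|\le\epsilon_0\le c$, then on every sample path*
$$\log\frac{L_j}{L_0}=\big(2+O(\epsilon_0+\eta)\big)\,\eta\sum_{i<j}\mathcal L_i+O(1),$$
*with implied constants depending only on $K$ and $\alpha$. Almost surely, $\pi_{\theta_j}\to\pi$ and*
$$c\,\eta\operatorname{Var}(R)\le\liminf_j\frac{L_j^2}{j}\le\limsup_j\frac{L_j^2}{j}\le C\eta,$$
*where the variance is taken under the uniform law on $V$.*

The proof is in Appendix A.8.

## 4 Discussion

The scale of a loss matters through its degree, but the threshold for the degree belongs to the model. Divergence is also compatible with accurate sampling, because the model makes up for its limited capacity by approaching rejection sampling. Regularization selects a point on this trade-off.

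Our results have three limits.

- They are local around the long random walk. They determine whether it attracts or repels training. They do not describe runs that start with short trajectories, and part 2 of Theorem 3.4 is not a global guarantee.
- The boundary balance conditions are built into the model. Morozov et al. (2025) learn the two boundary probabilities through separate logits, and we do not analyze that variant.
- The output layer is trained by gradient flow or SGD. We do not cover Adam.

## 5 Conclusion

For the parameterization studied here, the scaling hypothesis is correct about log-scale losses and incorrect about flow-scale losses. The comparison between $\gamma$ and $2k$ replaces it. The same two numbers give the growth rate, the rate of the sampling error and the effect of regularization. Global basins of attraction and trajectory-level losses remain to be understood.

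## Appendix A. Proofs

Positive constants $c,C$ may change from line to line. In A.1–A.7 they may depend on the environment, the model and the loss.

### A.1 The On-Policy Distribution

**Lemma A.1.** *Near $(x,\epsilon)=(0,0)$, each of $|E|w_e$, $\epsilon L$ and $\pi_\theta(s)/\pi(s)$ equals $1+O(|x|+\epsilon)$.*

*Proof.* Let $\kappa=\epsilon Re^{-f}$ be the stopping probability. As in Deleu and Bengio (2023), restart the sampler whenever it stops. This gives the kernel
$$Q(s,s')=(1-\kappa(s))\sum_{e:\,s\to s'}p_e+\frac{\kappa(s)}N .$$
At the origin $Q=P$, which is irreducible and doubly stochastic. So the stationary law $\nu$ of $Q$ is analytic near the origin and uniform at the origin.

A trajectory stops exactly once. Its vector of expected visits is therefore $Q$-invariant, and equals $L\nu$. Hence
$$1/L=\sum_s\nu(s)\kappa(s),\qquad \pi_\theta\propto\nu\kappa,\qquad w_e\propto\nu(s)(1-\kappa(s))p_e .$$
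The claims follow because $R$ has mean 1. ∎

### A.2 Proof of Proposition 3.3

Substitute $W=\epsilon\zeta$ and put $\tilde\delta(\zeta,z,\epsilon)=\delta/\epsilon$. By (3), this function is analytic across $\epsilon=0$, and
$$\tilde\delta(\zeta,z,0)=J\zeta+e^z\mathbf 1-R .$$
Write $\Pi R=\mathbf 1+J\zeta_0$. Then $\Pi\tilde\delta$ vanishes at $(\zeta_0,0,0)$. Its derivative in $(\zeta,z)$ there is $(J,\mathbf 1)$, an isomorphism onto $T$. The implicit function theorem gives analytic $\zeta^*(\epsilon)$ and $z^*(\epsilon)$ with $\Pi\tilde\delta=0$. Put $W^*=\epsilon\zeta^*$.

Along this curve, $\tilde\delta$ is analytic, takes values in $T^\perp$, and equals $\Pi R-R$ at $\epsilon=0$. This proves the expansion and part 2.

For part 1, assume $j\ge2$ and write the given curve as $(\epsilon\zeta(\epsilon),z(\epsilon))$. Along it $\tilde\delta=O(\epsilon^{j-1})$, so $\zeta(0)=\zeta_0$. The map $(\zeta,z)\mapsto\Pi\tilde\delta$ is locally bi-Lipschitz, uniformly for small $\epsilon$. Thus $(\zeta,z)-(\zeta^*,z^*)=O(\epsilon^{j-1})$. It follows that $\tilde\delta=O(\epsilon^{j-1})$ along the starred curve too.

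For part 3, the head $f$ alone shows that $A$ has rank at least $N-1$. So for almost every $\Phi$, the columns of $A\Phi$ and the nonzero vector $R-\mathbf 1$ are linearly independent. All of them are orthogonal to $\mathbf 1$. Hence $J$ is injective and $R\notin T$. ∎

### A.3 The Fast Variables

Assume $k<\infty$. Define coordinates $\xi,y$ by
$$W=W^*(\epsilon)+\epsilon^k\xi,\qquad z=z^*(\epsilon)+\epsilon^{k-1}y .$$
Put
$$M=\max(|\xi|,|y|),\qquad S=\epsilon^k(1+M),\qquad r=|W|+\epsilon,\qquad h=\epsilon^{1-k}(e^z-e^{z^*}).$$
We work where $r\le\rho$ and $|z|\le2$. There $S=O(r)$, and $h$ has the sign of $y$ with $|h|\asymp|y|$. We allow any regularization that satisfies
$$0\le\lambda\epsilon^{\gamma-1}\le\Lambda S^2 \tag{4}$$
for a fixed $\Lambda$. Constants are chosen in the order $\Lambda,\rho,\epsilon_1,\rho_0$, with each of the last three small in terms of its predecessors. The *tube* is the set $\{M\le1,\ \epsilon\le\epsilon_1\}$.

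**Lemma A.2.** *As long as (4) holds, the following is true. From a $\rho_0$-start, the solution enters the tube in finite time. Until then, $W$, $z$ and $\beta-\beta_0$ are $O(\rho_0)$. It can leave the tube only through $\epsilon=\epsilon_1$. In the tube, $r=O(\epsilon)$, $\dot\beta=O(\epsilon^{k+1-\gamma})$, and*
$$\dot M\le-c\,\epsilon^{2-\gamma}M\qquad\text{whenever }M\ge C\epsilon. \tag{5}$$
*Derivatives of $M$ are upper right derivatives.*

*Proof.* From (1),
$$\partial_W\delta=J+O(r),\qquad \partial_z\delta=\epsilon e^z(\mathbf 1+O(r)),\qquad \partial_\beta\delta=O(\epsilon).$$
Integrating the first two relations from $(W^*,z^*)$ gives
$$\delta=\epsilon^k(g+J\xi+h\mathbf 1)+O(rS). \tag{6}$$
The three vectors in parentheses are mutually orthogonal.

Write $\ell_e=\epsilon^{-\gamma}\mu_e\delta_e^2$. Definition 3.1 gives
$$\mu_e=\psi_0+O(r),\qquad \nabla_W\mu_e=O(1),\qquad \partial_z\mu_e,\ \partial_\beta\mu_e=O(\epsilon). \tag{7}$$
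Let a prime denote $\epsilon^\gamma\,d/dt$, and let $J^\top$ be the adjoint for $\langle\cdot,\cdot\rangle$. Combining (2), (4), (6), (7) and Lemma A.1 yields
$$W'=-2\psi_0\epsilon^kJ^\top J\xi+O(rS),\qquad z'=-2\psi_0\epsilon^{k+1}e^zh+O(\epsilon rS),\qquad \beta'=O(\epsilon S+S^2).$$
The $\beta$-derivatives of $W^*$ and $z^*$ are $O(\epsilon)$. Therefore
$$\xi'=-2\psi_0J^\top J\xi+O(r(1+M)),$$
$$y'=\epsilon^2\big[-2\psi_0e^zh+O(r(1+M))\big]+(k-1)y\beta' .$$

Since $J$ is injective, $|\xi|'\le-c|\xi|$ whenever $M=|\xi|\ge Cr$.

The last term of $y'$ vanishes if $k=1$. If $k\ge2$ and $\epsilon^{k-1}M\le\rho$, then $S\le2\rho\epsilon$. That term is then $O(\rho\epsilon^2|y|)$ and is absorbed by the main term. In either case,
$$M'\le-c\epsilon^2M\qquad\text{whenever }M\ge Cr. \tag{8}$$

The solution reaches the tube in two stages.

*Stage 1* lasts while $|\xi|>\max(|y|,1)$. Here $|\xi|$ and $\epsilon^k|\xi|$ decay exponentially in the new clock, and $|\theta'|=O(\epsilon^k|\xi|)$. So the stage ends in finite time, and $\theta$ moves by $O(\epsilon_0^k|\xi_0|)=O(\rho_0)$.

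*Stage 2* occurs if $M>1$ at that time. Then $M=|y|$ and $\epsilon^{k-1}M=|z-z^*|=O(\rho_0)$, which forces $k\ge2$. Put $H=\epsilon^{k-1}M$. While $M>1$, inequality (8) and $\beta'=O(\rho\epsilon^2)$ give
$$H'\le-c\epsilon^2H,\qquad |\beta'|\le C\epsilon^2H .$$
So $H$ decreases, $\beta$ moves by $O(\rho_0)$, and $M$ reaches 1 in finite time. Throughout, $|W-W^*|\le\epsilon H$ and $|z-z^*|\le H$.

For small $\rho_0$, these bounds keep both stages inside the region where the estimates hold.

In the tube, $r=O(\epsilon)$, $|z|<2$ and $S\le2\epsilon^k$. So (8) gives (5), and in particular $M$ decreases at $M=1$. The bound on $\dot\beta$ follows from the bound on $\beta'$. ∎

### A.4 The Slow Variable and the Sampling Error

**Lemma A.3.** *There is a function $\Psi=\beta+O(\epsilon)$ on the tube such that, under (4),*
$$\dot\Psi=m\mathcal L-\lambda/\epsilon+O(\epsilon^{m+1}). \tag{9}$$
*In the tube we also have*
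$$\mathcal L=\psi_0\epsilon^m\big(\|g\|^2+\|J\xi\|^2+h^2+O(\epsilon)\big), \tag{10}$$
$$\mathrm{TV}(\pi_\theta,\pi)=\epsilon^k\big(B+O(\epsilon+M)\big). \tag{11}$$

*Proof.* Equation (10) follows from (6), (7) and Lemma A.1.

For (9), let $D$ denote differentiation in $\beta$ at fixed $(\xi,y)$. The residual $\delta$ is analytic in $(\xi,y,\epsilon)$ and is $O(\epsilon^k)$. Hence $\epsilon^{-m}\ell_e$ is smooth up to $\epsilon=0$, and
$$D\ell_e=-m\ell_e+O(\epsilon^{m+1}).$$
Also $DF(s)=1/\epsilon+O(1)$, and $\lambda=O(\epsilon^{m+1})$ by (4). Taking the inner product of (2) with $D\theta$ gives
$$\dot\beta+DW\cdot\dot W+Dz\,\dot z=m\mathcal L-\lambda/\epsilon+O(\epsilon^{m+1}). \tag{12}$$

Put $U=W-W^*$ and $Y=z-z^*$. Let a subscript $\beta$ denote a derivative of the starred curve. Then $DW=W^*_\beta-kU$ and $Dz=z^*_\beta-(k-1)Y$. Define
$$\Psi=\beta-\int_\beta^\infty\big(|W^*_\beta|^2+|z^*_\beta|^2\big)+W^*_\beta\cdot U+z^*_\beta Y-\frac k2|U|^2-\frac{k-1}2Y^2 .$$
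This equals $\beta+O(\epsilon)$. Differentiating shows that $\dot\Psi$ exceeds the left side of (12) by
$$\big[(W^*_{\beta\beta}+kW^*_\beta)\cdot U+(z^*_{\beta\beta}+(k-1)z^*_\beta)Y\big]\dot\beta .$$
The bracket is $O(\epsilon^k)$, and $\dot\beta=O(\epsilon^{k+1-\gamma})$. Their product is $O(\epsilon^{m+1})$, which proves (9).

For (11), regard $F$ as a row vector and use the kernel $Q$ of Lemma A.1. Then
$$(FQ-F)(s)=\sum_{e\text{ entering }s}(a_e-b_e)+1-e^z .$$
By (6), the sum equals $\epsilon^{k-1}(\bar g(s)+O(\epsilon+M))$. Both $FQ-F$ and $\bar g$ sum to zero over $V$, so the constant $1-e^z$ can be absorbed into this error term.

Put $\tilde F=\nu\sum_sF(s)$. Then $(\tilde F-F)(I-Q)=FQ-F$. The matrix $I-P$ is invertible on vectors of sum zero, and $Q=P+O(\epsilon)$. Therefore
$$\tilde F/F=1+\epsilon^k\big(G+O(\epsilon+M)\big).$$
Finally, $\pi_\theta\propto\tilde F\kappa=R\tilde F/F$. Normalizing gives (11). ∎

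By Lemma A.1, $L=e^\Psi(1+O(\epsilon))$ in the tube.

### A.5 Proof of Theorem 3.4

Condition (4) holds because $\lambda=0$. So the solution enters the tube with $\epsilon=O(\rho_0)$.

Suppose $m>0$. Equations (9) and (10) give $\dot\Psi\asymp\epsilon^m\asymp e^{-m\Psi}$. Hence $\epsilon$ never reaches $\epsilon_1$, the solution exists for all time, and $\Psi\to\infty$.

In particular $\int\epsilon^m\,dt=\infty$. Since $2-\gamma\le m$, also $\int\epsilon^{2-\gamma}dt=\infty$. Together with $\epsilon\to0$, inequality (5) gives $M\to0$. Thus $z\to0$ and
$$\frac d{dt}e^{m\Psi}\to m^2\psi_0\|g\|^2 .$$
This gives the asymptotics of $L_t$, and (11) gives the sampling error. The derivative of $\Psi-m\int_0^t\mathcal L$ is $O(\epsilon^{m+1})=O(e^{-\Psi}\dot\Psi)$, which is integrable. This proves part 1.

Suppose $m<0$. Then $\dot\Psi\le-c\epsilon^m\le-c$ in the tube, so $\epsilon$ reaches $\epsilon_1$ in finite time. At that time $L\le L_*:=2/\epsilon_1$. Until then $\beta\le\beta_0+O(\rho_0+\epsilon_1)$, so Lemma A.1 gives $L_t\le2L_0$. ∎

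### A.6 Proof of Theorem 3.5

**A curve of exact solutions.** Define $x^{\rm ex}(\epsilon)$ by
$$f=\log(1+\epsilon\phi),\qquad u_e=\log\big(1+\epsilon(\phi(s')-1)\big),\qquad v=0,$$
and take $z=0$. Then $F=1/\epsilon+\phi$ and $b_e=(F(s')-1)/d$. The equation for $\phi$ says that the $b_e$ on moves leaving $s$ sum to $F(s)-R(s)$. Since $p_e\propto b_e$ on these moves, we get $a=b$.

Write $x^{\rm ex}=\sum_{i\ge1}\epsilon^ix^{(i)}$. The flow head of $x^{(i)}$ is $(-1)^{i-1}\phi^i/i$.

We will also use the following fact. If $v=0$ and $Ax=0$, then averaging over moves leaving $s$ gives $f=Pf$. So $f$ is constant.

**Part 1.** Take the model $x(W)=\sum_{i=1}^{j-1}W_ix^{(i)}$.

If $JW=0$, its flow head is constant. That head is a polynomial in $\phi$ of degree below $j$ with no constant term. Since $\phi$ takes at least $j+1$ values, $W=0$. So Assumption 3.2 holds.

Along $W_i=\epsilon^i$ and $z=0$, the residual is $O(\epsilon^j)$. So $k\ge j$ by Proposition 3.3.

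Suppose the model contained an exact solution. Summing $a_e=b_e$ over outgoing moves gives $F-PF=R-e^z$. Averaging over $V$ gives $z=0$, so $F=c_0+\phi$ for some constant $c_0$. Then a polynomial of degree below $j$ agrees with $\log(c_0+\cdot)$ at $j+1$ points. This contradicts Rolle's theorem, because the $j$-th derivative of the logarithm never vanishes. Hence $k<\infty$, and Theorem 3.4 applies to every degree below $2j$.

It remains to treat flow-scale SDB. Put $\Delta=a_e-b_e$. The loss is its quadratic part multiplied by the smooth even function
$$\sigma(\Delta)=\frac{\log(1+c_1\Delta^2)}{c_1\Delta^2}.$$
In the tube, $k\ge2$ gives
$$\Delta=O(\epsilon),\qquad \nabla_W\Delta=O(1/\epsilon),\qquad \partial_z\Delta,\ \partial_\beta\Delta=O(1).$$
Thus $\sigma=1+O(\epsilon^2)$ and $d\sigma/d\Delta=O(\epsilon)$. So multiplying $\mu_e$ by $\sigma(\Delta)$ preserves (7). It also preserves smoothness in $(\xi,y,\epsilon)$. These are the only properties of the loss used inside the tube. The proof of Theorem 3.4, with $m=2k-3>0$, therefore applies to every initialization with $M<1$ and small $\epsilon$.

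**Part 2.** First consider any model with $k=1$, and let $\ell_e=(a_e-b_e)^2$. In the coordinates $(\zeta,z,\epsilon)$ of A.2,
$$\ell_e=\mu_e\tilde\delta_e^{\,2},$$
where $\mu_e$ is analytic and equals $d^{-2}$ at $\epsilon=0$. Define
$$\chi=\langle\partial_\epsilon\ell,\mathbf 1\rangle\big|_{(\zeta_0,0,0)}=2d^{-2}\big\langle g,\partial_\epsilon\tilde\delta(\zeta_0,0,0)\big\rangle+O(\|g\|^2). \tag{13}$$

At fixed $\zeta$ we have $\partial W/\partial\beta=-W$. The chain rule and (2) then give, in the tube,
$$\frac d{dt}\Big(\beta-\frac12|W|^2\Big)=\epsilon\sum_ew_e\,\partial_\epsilon\ell_e=\epsilon\big(\chi+O(\epsilon+M)\big). \tag{14}$$

Suppose $\chi\ne0$, and take $\epsilon_1$ small in terms of $\chi$. Since $\gamma=2$, inequality (5) contracts $M$ at a constant rate. So the error inside the parentheses of (14) falls below $|\chi|/2$ within bounded time and stays there. During that time $\beta$ moves by $O(\epsilon)$.

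If $\chi>0$, it follows that $\epsilon\to0$, $M\to0$, and the derivative of $\exp(\beta-|W|^2/2)$ tends to $\chi$. Hence $L_t\sim\chi t$. If $\chi<0$, then $\beta-|W|^2/2$ decreases and $\epsilon$ reaches $\epsilon_1$ in finite time. This gives the conclusion of part 2 of Theorem 3.4.

We now realize both signs. Choose a reward for which $\phi$ takes at least three values. For a small real $\omega$, consider the model
$$x(W)=W\big(x^{(1)}-\omega x^{(2)}\big),$$
and let $\Pi_\omega$ be its projection.

Put $g_2=(I-\Pi_0)Ax^{(2)}$. This vector is nonzero. Otherwise $A(x^{(2)}-c_0x^{(1)})=0$ for some $c_0$, because the range of $A$ is orthogonal to $\mathbf 1$. Then $\phi^2/2+c_0\phi$ would be constant, which is impossible on three values.

Exactness of $x^{\rm ex}$ gives $Ax^{(1)}=R-\mathbf 1$. Therefore
$$g=-\omega(I-\Pi_\omega)Ax^{(2)}=-\omega g_2+O(\omega^2).$$
At $\omega=0$, exactness also gives $\zeta_0=1$ and $\partial_\epsilon\tilde\delta(1,0,0)=-Ax^{(2)}$. Substituting into (13),
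$$\chi=2d^{-2}\|g_2\|^2\,\omega+O(\omega^2).$$
For small $\omega\ne0$, we thus have $J\ne0$, $k=1$ and $\operatorname{sign}\chi=\operatorname{sign}\omega$. All three conditions are open in the feature vector and the reward. ∎

### A.7 Proof of Theorem 3.6

Put $X=e^\Psi/\bar L$. For bounded $X$, equation (9) becomes
$$\dot\Psi=m\epsilon^m\big[\epsilon^{-m}\mathcal L-\psi_0\|g\|^2X^{m+1}+O(\epsilon)\big]\qquad\text{(rule 1)},$$
$$\dot\Psi=m\mathcal L\,\big[1-X+O(\epsilon)\big]\qquad\text{(rule 2)}.$$
By (10), $\epsilon^{-m}\mathcal L$ lies between two positive constants that do not depend on $\Lambda$. So there are $0<X_-<X_+$, independent of $\Lambda$, with the following property. Once $\epsilon_1$ is small, $\dot\Psi\ge c\epsilon^m$ for $X\le X_-$, and $\dot\Psi<0$ at $X=X_+$.

Condition (4) holds with a fixed $\Lambda$ whenever $1/\epsilon\le2X_+\bar L$. Indeed,
$$\lambda\epsilon^{\gamma-1}=\frac{m\psi_0\|g\|^2\,\epsilon^{2k}}{(\epsilon\bar L)^{m+1}}\quad\text{(rule 1)},\qquad \lambda\epsilon^{\gamma-1}\le\frac{CS^2}{\epsilon\bar L}\quad\text{(rule 2)}.$$
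Fix this $\Lambda$.

For large $\bar L$, Lemma A.2 shows that the solution enters the tube with $X<X_-$. Then $X$ increases into $[X_-,X_+]$ and stays there. So the solution remains in the tube, (4) holds for all time, and eventually $\epsilon\asymp1/\bar L$.

By (5), eventually $M=O(1/\bar L)$. By (10), $\epsilon^{-m}\mathcal L=\psi_0\|g\|^2+O(1/\bar L)$ from then on. Both equations for $\dot\Psi$ now drive $X$ to $1+O(1/\bar L)$. Hence $L_t=\bar L+O(1)$, and (11) gives the sampling error. ∎

### A.8 Proof of Theorem 3.7

In this proof, constants depend only on $K$ and $\alpha$. Put $r=|W|+\epsilon$ and $D=\partial_\beta-W\cdot\nabla_W$. Assume for now that $r$ and $\eta$ are small. Every coordinate of $x$ is at most $K|W|$ in absolute value.

**One move.** Put $\kappa=\epsilon R(s)e^{-f(s)}$ and $\tilde\kappa=\epsilon e^{z-f(s')}$. Split $\delta_e=\delta^{(1)}+\delta^{(2)}$, where
$$\delta^{(1)}=f(s)-f(s')+\log p_e-\log q_e,\qquad \delta^{(2)}=\log\frac{1-\kappa}{1-\tilde\kappa}.$$
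The first two derivatives of log-softmax are bounded with respect to the supremum norm, independently of $d$. Hence
$$\delta^{(1)}=O(|W|),\qquad D\delta^{(1)}=-\delta^{(1)}+O(|W|^2).$$
Next, $D\kappa=-\kappa(1-f(s))$, and similarly for $\tilde\kappa$. Hence
$$\delta^{(2)}=-(\kappa-\tilde\kappa)(1+O(\epsilon)),\qquad D\delta^{(2)}=(\kappa-\tilde\kappa)(1+O(\epsilon))+O(\epsilon|W|).$$
Together these give
$$|D\delta_e+\delta_e|\le Cr\,(|\delta_e|+|W|),\qquad \epsilon|R(s)-e^z|\le C(|\delta_e|+|W|). \tag{15}$$
We also have $|\delta_e|\le Cr$, $|\nabla_W\delta_e|\le C$ and $|\partial_\beta\delta_e|\le C\epsilon$. Since $\mathcal L_i$ includes the term $\alpha|W|^2$, every minibatch satisfies
$$D\mathcal L_i=-2\mathcal L_i(1+O(r)),\qquad |\nabla_W\mathcal L_i|^2\le C\mathcal L_i,\qquad |\partial_\beta\mathcal L_i|\le C\epsilon\sqrt{\mathcal L_i},\qquad \mathcal L_i\le Cr^2 .$$

**One step.** Let $\Psi=\beta-\frac12|W|^2$. Then
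$$\Psi_{i+1}-\Psi_i=-\eta D\mathcal L_i-\tfrac12\eta^2|\nabla_W\mathcal L_i|^2=\eta\mathcal L_i\big(2+O(r_i+\eta)\big)\ge\tfrac32\eta\mathcal L_i. \tag{16}$$
Since $|W|^2=2\beta-2\Psi$, it follows that
$$|W_{i+1}|^2-|W_i|^2\le C\eta\epsilon_i\sqrt{\mathcal L_i}-3\eta\mathcal L_i\le C_0\eta\epsilon_i^2-2\alpha\eta|W_i|^2 .$$
Also $|\beta_{i+1}-\beta_i|\le C\eta r_i^2$. Therefore
$$\frac{|W_{i+1}|^2}{\epsilon_{i+1}^2}\le(1-\alpha\eta)\frac{|W_i|^2}{\epsilon_i^2}+2C_0\eta .$$
By induction, $|W_i|^2\le\max(1,2C_0/\alpha)\,\epsilon_i^2$ and $\beta_i\ge\Psi_i\ge\Psi_0$. So $r_i\le C\epsilon_i\le C'\epsilon_0$ at every step. This justifies the smallness assumption on $r$.

All stopping probabilities now lie between $c\epsilon_i$ and $C\epsilon_i$. Thus $L_i\asymp1/\epsilon_i\asymp e^{\Psi_i}$. Summing (16) proves the pathwise formula.

**Growth.** Every move has forward probability at least $(1-C\epsilon_i)/d$. The uniform law is invariant under $P$, so the $t$-th move of a trajectory is $e$ with probability at least $(1-C\epsilon_i)^t/|E|$. Summing over $t$ and using $L_i\le C/\epsilon_i$ gives $w_e\ge c/|E|$.

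The second inequality in (15) now yields
$$\mathbb E[\mathcal L_i\mid\text{past}]\ge c\,\epsilon_i^2\,\frac1N\sum_s(R(s)-e^{z_i})^2\ge c\,\epsilon_i^2\operatorname{Var}(R).$$
We also have $\mathcal L_i\le C\epsilon_i^2$. By (16), the increments of $e^{2\Psi_i}$ therefore lie in $[0,C\eta]$ and have conditional mean at least $c\eta\operatorname{Var}(R)$. The strong law for bounded martingale differences gives the two bounds on $L_j^2/j$.

In particular, $\epsilon_j\to0$ and the heads $x$ tend to 0 almost surely. Lemma A.1 then gives $\pi_{\theta_j}\to\pi$. ∎
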